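# The size of a complete linear description for lot-sizing in assembly systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider uncapacitated lot-sizing over $n$ periods for one end product whose bill of material is a tree. Let $\kappa$ be the number of items outside a longest chain of the tree. For every fixed tree with at least two items, the smallest complete linear description, with auxiliary variables allowed, has $O(n^{3\kappa+4})$ inequalities for all positive demands, and at least $n^{\kappa+1-o(1)}$ for unit demands. Neither coefficient of $\kappa$ can be improved. Hence a class of trees has descriptions of polynomial size if and only if $\kappa$ is bounded on it. Under the Exponential Time Hypothesis the same condition characterizes polynomial solvability with time-dependent costs. We also prove that the two-level problem with arbitrarily many components is strongly NP-hard when demand and all costs are constant over time. The same holds for joint replenishment with constant demand rates when all policies, periodic or not, are allowed.

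## 1. Introduction

A firm assembles one end product from components, which may in turn be assembled from other components. It must satisfy a known demand for the end product in each of $n$ periods. Every item has set-up costs and linear production and holding costs. There are no capacities and no backlogging. If each component goes into exactly one other item, the bill of material is a tree, called an *assembly structure*. We ask for which structures the convex hull of the feasible production plans has a small linear description.

We first recall what is known. The single-item problem was solved by Wagner and Whitin (1958), and its convex hull is given by the $(S,m)$-inequalities of Barany et al. (1984). Van Hoesel et al. (1991) proved this by a greedy dual algorithm and suggested that the method would carry over to other models. Complete descriptions have since been found for start-up costs (Van Hoesel et al., 1994) and for backlogging (Küçükyavuz and Pochet, 2009). For items in series, Zangwill (1969) gave a polynomial dynamic program, which yields a description of polynomial size by the method of Martin et al. (1990).

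For assembly structures, exact algorithms were given by Crowston and Wagner (1973) and Afentakis et al. (1984). Levi and Yedidsion (2013) settled a long-standing question by proving the problem NP-hard, with stationary set-up costs and additive holding costs. This leaves open which structures are tractable, and it gives no unconditional bound on the size of a description.

The related joint replenishment problem is NP-hard for time-dependent demand (Arkin et al., 1989). For constant demand, strong NP-hardness was proved by Cohen-Hillel and Yedidsion (2018) in discrete time and by Tuisov and Yedidsion (2020) in continuous time. Both results require every item to be ordered at equal intervals.

We show that one parameter governs all assembly structures: the number $\kappa$ of items outside a longest chain. Section 2 gives the model. In Section 3 we construct a complete description with $O(Nn^{3\kappa+4})$ inequalities for $N$ items, together with a dual algorithm.

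In Section 4 we prove that, for unit demands, every fixed structure with $N\ge2$ needs $n^{\kappa+1-o(1)}$ inequalities, and that some need $n^{3\kappa-o(1)}$. These bounds use no complexity assumption. The same construction gives conditional bounds on running times for time-dependent costs. For such costs it also shows that two serial lines feeding one final assembly already make the problem strongly NP-hard.

The starting point of Section 4 is the complementary slackness condition of Van Hoesel et al. (1991, Lemma 4.1). We use it in the opposite direction. By prescribing which $(S,m)$-inequalities are tight, we make the production periods of an item follow a path in a graph of our choice. A lot of a component can then carry information from one period to a much later one.

In Section 5 we prove strong NP-hardness for two levels with all data constant over time, and for constant-demand joint replenishment with unrestricted policies. To our knowledge both cases were open.

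## 2. Linear descriptions of the assembly problem

Item 1 is the end product and items $2,\dots,N$ are *components*. Component $i$ goes into its *successor* $\sigma(i)$, of which it is a *predecessor*. The *chain of $i$* consists of $i,\sigma(i),\sigma(\sigma(i)),\dots,1$. For a structure $A$, let $\ell$ be the largest number of items in a chain, and put
$$\kappa=N-\ell .$$
Thus $\kappa=0$ exactly for items in series.

Units are chosen so that one unit of $\sigma(i)$ takes one unit of $i$. There are no lead times and no initial or final stocks. The demand in period $t$ is $d_t>0$, and $d_{tm}=d_t+\dots+d_m$. Let $x_{it}$ be the production and $y_{it}$ the set-up variable of item $i$ in period $t$, and write $X_{it}=x_{i1}+\dots+x_{it}$. Stocks are affine functions of $x$, so holding costs can be absorbed in the production costs. The problem becomes

$$\text{minimize}\quad cx+fy=\sum_{i,t}(c_{it}x_{it}+f_{it}y_{it})$$

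subject to, for all items and periods,

$$X_{1t}\ge d_{1t},\qquad X_{it}\ge X_{\sigma(i),t}\quad(i\ge2),\qquad X_{in}=d_{1n},\tag{2.1}$$

$$x_{it}\ge0,\qquad y_{it}\in\{0,1\},\qquad x_{it}>0\Rightarrow y_{it}=1.\tag{2.2}$$

Let $P(A,d)$ be the convex hull of the feasible solutions. We write $P_n(A)$ if all demands equal 1.

By (2.1), each item separately has a feasible single-item plan for the demand $d$. It therefore satisfies the $(S,m)$-inequalities

$$\sum_{t\in S}x_{it}+\sum_{t\in\{1,\dots,m\}\setminus S}d_{tm}y_{it}\ge d_{1m},\qquad m\le n,\quad S\subseteq\{1,\dots,m\}.\tag{2.3}$$

A *complete linear description* of a polytope $P$ is a linear system, possibly with auxiliary variables, whose solution set projects onto $P$. The least number of inequalities in such a system is denoted by $\operatorname{xc}(P)$. A face of $P$ has no larger value of $\operatorname{xc}$.

We shall use the *rectangle bound* of Yannakakis (1991); see also Fiorini et al. (2015). Take finitely many points of a polytope $P$ of positive dimension and finitely many affine functions that are nonnegative on $P$, and form the matrix of their values. Then its positive entries can be covered by $\operatorname{xc}(P)$ rectangles that contain no zero entry. A rectangle is the product of a set of rows and a set of columns.

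## 3. Construction of a description and a dual solution

An *assignment* $\tau$ specifies the period $\tau_i(m)$ in which item $i$ is made for the demand of period $m$. It must satisfy $\tau_1(m)\le m$ and $\tau_i(m)\le\tau_{\sigma(i)}(m)$. Put
$$x^\tau_{it}=\sum_{m:\,\tau_i(m)=t}d_m ,$$
and let $y^\tau$ be the incidence vector of the support of $x^\tau$. Then $(x^\tau,y)$ is feasible for every binary $y\ge y^\tau$.

We call $\tau$ *regular* if each $\tau_i$ is nondecreasing and $\tau_i(m)=\tau_i(m')$ whenever $\tau_{\sigma(i)}(m)=\tau_{\sigma(i)}(m')$. The next lemma is a form of the classical zero-inventory property.

**Lemma 3.1.** *For every $c$ and every feasible $(x,y)$ there is a regular $\tau$ with $y^\tau\le y$ and $cx^\tau\le cx$.*

**Proof.** Let $Y_i=\{t:y_{it}=1\}$. This set contains period 1. Define recursively
$$g_i(t)=\min_{u\in Y_i,\ u\le t}\Big(c_{iu}+\sum_{j:\,\sigma(j)=i}g_j(u)\Big).$$
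The smallest minimizer $\pi_i(t)$ is nondecreasing in $t$. So $\tau_1(m)=\pi_1(m)$ and $\tau_i(m)=\pi_i(\tau_{\sigma(i)}(m))$ define a regular assignment, with $y^\tau\le y$ and $cx^\tau=\sum_m d_mg_1(m)$.

The number $g_1(m)$ is the minimum of $\sum_i c_{i,t_i}$ over all $t_i\in Y_i$ with $t_1\le m$ and $t_i\le t_{\sigma(i)}$. For $d_{1,m-1}<\xi\le d_{1m}$, the periods $t_i(\xi)=\min\{t:X_{it}\ge\xi\}$ are such a choice. Hence
$$cx=\int_0^{d_{1n}}\sum_i c_{i,t_i(\xi)}\,d\xi\ \ge\ \sum_m d_mg_1(m).\qquad\square$$

Following Martin et al. (1990), we turn a recursion into a linear program. A *rule system* has a finite ordered set of states and a start state $q_0$. A rule $r$ replaces a state $\operatorname{in}(r)$ by a possibly empty set $\operatorname{out}(r)$ of earlier states, and it carries a vector $(x^r,y^r)$.

A *derivation* applies rules until no state is left. Its *yield* is the sum of the vectors used. States that have no derivation are deleted, together with the rules involving them. We call the system *exact* if:

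(E1) every yield from $q_0$ has the form $(x^\tau,y)$, where $\tau$ is an assignment and $y\ge y^\tau$;

(E2) $(x^\tau,y^\tau)$ is a yield from $q_0$ for every regular $\tau$.

Consider the constraints

$$\sum_{r:\,\operatorname{in}(r)=q}z_r-\sum_{r:\,q\in\operatorname{out}(r)}z_r=\begin{cases}1,&q=q_0,\\0,&q\ne q_0,\end{cases}\tag{3.1}$$

$$z\ge0,\qquad x=\sum_r z_rx^r,\qquad \sum_r z_ry^r\le y\le\mathbf 1.\tag{3.2}$$

Step 1 of the following algorithm treats the bounds $y\le\mathbf 1$ as in Van Hoesel et al. (1991).

**Algorithm 1.** *Dual and primal solution*

*Step 1.* Put $\lambda_{it}:=\min\{0,f_{it}\}$ and $f^*:=f-\lambda$.

*Step 2.* For the states $q$ in increasing order, put
$$v_q:=\min_{r:\,\operatorname{in}(r)=q}\Big(cx^r+f^*y^r+\sum_{q'\in\operatorname{out}(r)}v_{q'}\Big).$$

*Step 3.* Follow minimizing rules from $q_0$, and let $x$ be the production vector of the yield. Put $y_{it}:=1$ if $x_{it}>0$ or $f_{it}<0$, and $y_{it}:=0$ otherwise.

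**Lemma 3.2.** *For an exact rule system, (3.1)–(3.2) is a complete linear description of $P(A,d)$, and Algorithm 1 finds an optimal solution.*

**Proof.** Let $\Lambda=\sum_{i,t}\lambda_{it}$. Every solution of (3.1)–(3.2) satisfies
$$cx+fy\ \ge\ \Lambda+\sum_r z_r(cx^r+f^*y^r)\ \ge\ \Lambda+\sum_r z_r\Big(v_{\operatorname{in}(r)}-\sum_{q\in\operatorname{out}(r)}v_q\Big)=\Lambda+v_{q_0}.$$
By (E1) and $f^*\ge0$, Step 3 gives a feasible solution of cost at most $\Lambda+v_{q_0}$.

Conversely, let $(x,y)$ be feasible and take $\tau$ from Lemma 3.1. The point $(x^\tau,y)$ costs no more than $(x,y)$. It satisfies (3.1)–(3.2) if $z_r$ counts the uses of $r$ in the derivation given by (E2).

So every objective has minimum $\Lambda+v_{q_0}$ both on $P(A,d)$ and on the projection of (3.1)–(3.2). The two polyhedra are therefore equal. $\square$

**Lemma 3.3.** *There are exact rule systems with $O(Nn^{3\kappa+4})$ rules and with $O(Nn^{N+1})$ rules.*

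**Proof.** Number a longest chain $1,\dots,\ell$, with $\sigma(j+1)=j$, and let $J$ be the set of the other $\kappa$ items. We apply Zangwill's interval recursion to the chain and record the items of $J$ at the ends of the intervals.

A *frontier* is either $p_0=(0,\mathbf 0)$ or a pair $(m,\theta)$ with $1\le m\le n$ and $\theta\in\{1,\dots,m\}^J$, such that $\theta_i\le\theta_{\sigma(i)}$ whenever $i,\sigma(i)\in J$.

Apart from $q_0$, the states are the tuples $(j,t,p,p')$. Here $0\le j\le\ell$ and $1\le t\le n$, and $p=(m,\theta)$ and $p'=(m',\theta')$ are frontiers with $m<m'$ and $\theta\le\theta'$. Such a state means that items $1,\dots,j$ remain to be made for the demands $m+1,\dots,m'$, not before period $t$. The rules are as follows.

- *Start.* Replace $q_0$ by any state $(\ell,1,p_0,p')$ with $m'=n$.
- *Split.* Replace $(j,t,p,p')$ by two states $(j,t,p,p'')$ and $(j,t,p'',p')$.
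- *Produce.* For $j\ge1$, replace $(j,t,p,p')$ by $(j-1,u,p,p')$, where $t\le u\le m+1$ and $\theta'_i\le u$ for all $i\in J$ with $\sigma(i)=j$. Add $d_{m+1,m'}$ to $x_{ju}$ and 1 to $y_{ju}$.
- *Finish.* If $m'=m+1$, remove $(0,t,p,p')$. For each $i\in J$, add $d_{m'}$ to $x_{i,\theta'_i}$, and add 1 to $y_{i,\theta'_i}$ if $\theta'_i\ne\theta_i$.

Order the states by $j$ and then by $m'-m$, with $q_0$ last. There are at most $n^{\kappa+1}+1$ frontiers, and hence $O(Nn^{3\kappa+4})$ rules.

A derivation determines one frontier $(m,\theta^m)$ for each $m$, with $\theta^m$ nondecreasing in $m$. Put $\tau_i(m)=\theta^m_i$ for $i\in J$. For $j\le\ell$, let $\tau_j(m)$ be the period of the unique Produce rule for item $j$ whose interval contains $m$. The conditions on frontiers and on $u$ make $\tau$ an assignment. Each production period receives at least one set-up, so (E1) holds.

For a regular $\tau$, use the frontiers $(m,(\tau_i(m))_{i\in J})$. The maximal intervals on which $\tau_j$ is constant refine those of $\tau_{j+1}$. Split the states of level $j$ into these intervals and produce in the periods given by $\tau_j$. By monotonicity each set-up is counted once, so (E2) holds.

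The second system has states $(m,i,\theta)$ with $1\le m\le n$, $0\le i\le N$ and $\theta\in\{1,\dots,n\}^N$. The start rule leads to $(1,N,\mathbf 1)$ and adds 1 to every $y_{j1}$.

For $i<N$, we pass from $(m,i,\theta)$ to index $i+1$ in one of two ways. Either we keep $\theta$, or we erase coordinate $i+1$ in an intermediate state and then give it any value $t$, adding 1 to $y_{i+1,t}$.

The state $(m,N,\theta)$ has a rule only if $\theta$ is an admissible value of $\tau(m)$. This rule adds $d_m$ to every $x_{j,\theta_j}$. It leads to $(m+1,0,\theta)$, or to nothing if $m=n$.

There are $O(Nn^{N+1})$ rules. Both (E1) and (E2) follow by identifying $\tau(m)$ with the vector $\theta$ in the state $(m,N,\theta)$. $\square$

Each rule can be processed in $O(N)$ operations. Lemmas 3.2 and 3.3 thus give the following result.

**Theorem 3.1.** *Let $e=\min\{3\kappa+4,N+1\}$. For every assembly structure and all positive demands, $\operatorname{xc}(P(A,d))=O(Nn^e)$, and the problem can be solved in $O(N^2n^e)$ arithmetic operations.* $\square$

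## 4. Construction of faces that need large descriptions

In this section all demands equal 1. For a set $R$ of periods containing 1, the *plan $R$* has its set-ups exactly in $R$. In each $t\in R$ it produces the demand of periods $t,\dots,t'-1$, where $t'$ is the next element of $R\cup\{n+1\}$.

The cumulative production of this plan up to a period $u$ is one less than the first element of $R\cup\{n+1\}$ after $u$. So plans $R_1,\dots,R_N$ satisfy (2.1) if and only if

$$R_i\subseteq R_{\sigma(i)}\quad\text{for all components }i.\tag{4.1}$$

A *period graph* is a directed graph on vertices $0,\dots,V$ whose arcs are distinct odd periods $t<n$. Parallel arcs are allowed. We require that:

- $\operatorname{tail}(t)<\operatorname{head}(t)$, and $\operatorname{tail}(t)$ is nondecreasing in $t$;
- every vertex $v<V$ is the tail of an arc;
- period 1 is the only arc with tail 0.

For $v<V$, let $m_v$ be the last arc with tail $v$. Let $S_v$ be the set of arcs with head at most $v$.

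**Lemma 4.1.** *A feasible single-item solution has $y_t=0$ for all non-arcs $t$ and satisfies all $(S_v,m_v)$-inequalities with equality if and only if it is the plan $R$ for the arc set $R$ of a path from $0$ to $V$.*

**Proof.** Say that an arc $t$ *crosses* $v$ if $\operatorname{tail}(t)\le v<\operatorname{head}(t)$. These are exactly the arcs in $\{1,\dots,m_v\}\setminus S_v$.

Suppose the conditions hold, and let $R=\{t:y_t=1\}$. Nothing is produced in the even period $m_v+1$, so $X_{m_v}\ge m_v+1$. Equality in (2.3) therefore requires some arc of $R$ to cross $v$. Let $t$ be the first such arc.

The earlier elements of $R$ lie in $S_v$ and contribute $X_{t-1}\ge t-1$ to the left-hand side. Period $t$ contributes $m_v-t+1$. Hence $X_{t-1}=t-1$, and no other arc of $R$ crosses $v$.

Each $v<V$ is thus crossed exactly once, so $R$ is a path. Every $t\in R$ crosses its own tail and therefore has $X_{t-1}=t-1$. So the solution is the plan $R$.

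Conversely, let $R$ be a path and let $t$ be its arc crossing $v$. The earlier arcs lie in $S_v$ and the later ones exceed $m_v$. The left-hand side of (2.3) equals $(t-1)+(m_v-t+1)=m_v$. $\square$

We now use the components as a memory. Take $k$ *groups* of $b\ge1$ Boolean variables each, and clauses $C_1,\dots,C_M$ in these variables. A truth assignment to one group is a *word*.

At each moment an item is either *free* or holds one group. Initially all items are free. An occupied item is *exposed* if its successor is free. An *operation on group $g$* has two steps.

(a) Unless this is the first operation on $g$, one exposed item holding $g$ is emptied.

(b) The group $g$ is stored in a possibly empty set of free components, none of which has a free predecessor.

The end product always remains free, and so does the successor of every free item.

A *schedule* is a sequence of operations in which every group occurs. It is divided into consecutive nonempty *rounds*, one for each clause, in any order. The round of $C_j$ must contain an operation on every group that has a variable in $C_j$.

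**Lemma 4.2.** *Suppose a schedule has $L$ operations and $n\ge14L2^b$. Then $P_n(A)$ has a face $F$ whose feasible solutions correspond one-to-one to the truth assignments of the $kb$ variables. For each $j$ there is a sum $\varphi_j$ of set-up variables that equals $1$ at such a solution if $C_j$ is false, and $0$ if it is true.*

**Proof.** Give each operation three consecutive *stages*, called guess, check and store. Each stage consists of $2^{b+1}$ consecutive odd periods, and the first stage starts in period 3. The last period used is $1+12L2^b<n$.

Label the periods of a stage by the pairs $(w,\varepsilon)$, where $w$ is a word and $\varepsilon\in\{0,1\}$ is a *flag*. Guess stages are sorted by flag first, and the other stages by word first.

The end product takes part in every stage. The chain of the item emptied in step (a), if there is one, takes part in the check stage. The chains of the items filled in step (b) take part in the store stage. All other items on these chains are free. So a component takes part in no stage strictly between being filled and being emptied.

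We define a period graph $G_i$ for each item $i$. Its arcs are period 1 and the periods of the stages in which $i$ takes part. Each of these stages is divided into *classes* of consecutive periods. The vertices are a source, the classes in chronological order, and a sink.

Period 1 leaves the source, and every other arc leaves its own class. An arc enters a class of the next stage of $i$, or the sink if there is no next stage. The classes and heads are chosen as follows.

*A component $i$.* In a check stage in which $i$ is emptied, there is one class for each word. The preceding stage of $i$ is the store stage in which it was filled, and its arc $(w,\varepsilon)$ enters class $w$. Every other stage of $i$ is a single class.

*The end product.* A guess stage has one class for each flag. In check and store stages every period is a class. An arc of a guess or check stage enters the class with the same label. Period 1 enters the class with flag 0.

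For an arc $(w,\varepsilon)$ of a store stage in the round of $C_j$, put $\varepsilon'=1$ if $\varepsilon=1$ or if $w$, as the word of the current group, makes a literal of $C_j$ true. Otherwise put $\varepsilon'=0$. The arc enters class $\varepsilon'$ of the next guess stage if the round continues, and class 0 if a new round begins.

Let $F$ be the face on which every item $i$ satisfies the equations of Lemma 4.1 for $G_i$. A path in $G_i$ uses one period from each stage of $i$. The participants of a stage are closed under taking successors. So (4.1) says precisely that they all use the same period as the end product.

The feasible solutions in $F$ are therefore the choices of one label per stage such that:

- the three stages of an operation have the same label;
- an operation that empties an item has the same word as the operation that filled it;
- the flag starts at 0 in each round and is updated from $\varepsilon$ to $\varepsilon'$.

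By step (a), the second condition says that all operations on a group have the same word. These $k$ words are arbitrary, and they determine the flags.

Finally, let $\varphi_j$ be the sum of $y_{1t}$ over the periods with $\varepsilon'=0$ in the last stage of the round of $C_j$. It has the stated values. $\square$

The next lemma explains the role of $\kappa$. Its argument is of the kind used for pebble motion on graphs (Kornhauser et al., 1984).

**Lemma 4.3.** *Let $N\ge2$ and $k=\kappa+1$. Any $M\ge1$ clauses have a schedule with at most $2Mk^2$ operations.*

**Proof.** Begin the first round by storing the groups one at a time, each in a free item farthest from the end product. This is possible because $N-k=\ell-1\ge1$ items remain free.

Suppose we want to operate on the group held by $i$, and $i$ is not exposed. Let $u\ne i$ be the exposed item on the chain of $i$. This chain contains at most $\ell-2$ free items, so some free item lies outside it. Among those, choose $v$ farthest from the end product.

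The predecessors of $v$ also lie outside the chain of $i$, so they are occupied. One operation can therefore move the group in $u$ to $v$.

After at most $k-1$ such moves, $i$ is exposed. We then operate on its group and store it in $i$ again. Doing this for every group in every round takes at most $k+Mk^2$ operations in total. $\square$

Some structures can handle more groups. For $\kappa\ge1$, let $A_\kappa$ be the structure in which the end product is made from $\kappa$ single components and from one serial line of $2\kappa$ components. It has $\kappa$ items outside its longest chain.

**Lemma 4.4.** *In $A_\kappa$, take $k=3\kappa$ groups and $M\ge1$ clauses that each involve at most two groups. Then there is a schedule with at most $2M+9\kappa$ operations.*

**Proof.** The line acts as a stack. When the groups of a clause are in exposed items, its round needs at most two operations, each of which stores its group back. Divide the groups into three families I, II and III of size $\kappa$, and proceed as follows.

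1. Store I in the single components and treat the clauses within I. Copy all of I onto the stack. Then move all of I onto the stack as a second copy.
2. Store II in the single components and treat the clauses within II. For each group in the upper copy of I, treat the clauses linking it to II and then remove it. Move II onto the stack.
3. Store III in the single components and treat the clauses within III. For each group on the stack, treat the clauses linking it to III and then remove it.

The $9\kappa$ operations that store, copy, move or remove groups are added to neighbouring rounds. $\square$

We also need a counting lemma. It adapts the induction of Kaibel and Weltge (2015) to a large alphabet. Bounds of a similar kind were obtained by other methods by Lee et al. (2015).

Let $a\in\{1,\dots,r\}^s$, and let $Z=(Z_1,\dots,Z_s)$ be a sequence of subsets of $\{1,\dots,r\}$. A *miss* of the pair $(a,Z)$ is an index $j$ with $a_j\notin Z_j$.

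**Lemma 4.5.** *If a rectangle $\mathcal A\times\mathcal Z$ contains no pair with exactly one miss, then it contains at most $2^{rs}$ pairs without a miss.*

**Proof.** We use induction on $s$. The case $s=0$ is trivial. For $Y\subseteq\{1,\dots,r\}$, delete the last coordinates from
$$\{a\in\mathcal A:a_s\in Y\}\times\{Z\in\mathcal Z:Y\subseteq Z_s\}.$$
The resulting rectangle $\mathcal R_Y$ satisfies the hypothesis for $s-1$.

Fix a pair $(a',Z')$ of length $s-1$ without a miss. Put
$$E=\{\alpha:(a',\alpha)\in\mathcal A\},\qquad \mathcal W=\{W:(Z',W)\in\mathcal Z\}.$$
The pair has $|E||\mathcal W|$ extensions in $\mathcal A\times\mathcal Z$. By the hypothesis, $E\subseteq W$ for all $W\in\mathcal W$. So the sets $Y=(W\setminus E)\cup\{\alpha\}$, with $\alpha\in E$ and $W\in\mathcal W$, are all different. For each of them $(a',Z')\in\mathcal R_Y$.

The number of pairs without a miss is therefore at most the sum of the corresponding numbers for the $\mathcal R_Y$. This sum is at most $2^r\cdot2^{r(s-1)}$. $\square$

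We now combine the lemmas. Let $b=\mu\beta$, and read each word as $\mu$ digits of $\beta$ bits. A truth assignment is then a vector $a\in\{1,\dots,r\}^s$, where $r=2^\beta$ and $s=k\mu$.

For each event "$a_j=\alpha$", and each event "$a_j=\alpha$ and $a_{j'}=\alpha'$" with $j<j'$, take the clause that is false exactly on that event. This gives $M\le s^2r^2$ clauses, each involving at most two groups.

For fixed $Z$, the quantity
$$\big(\text{number of misses of }(a,Z)-1\big)^2$$
is an affine function of the indicators of these events, and hence of the sums $\varphi_j$. It is nonnegative at all feasible solutions in $F$, and therefore on $F$. It is positive on pairs without a miss and zero on pairs with one miss.

There are $(r2^{r-1})^s$ pairs without a miss. So, whenever Lemma 4.2 applies, the rectangle bound and Lemma 4.5 give

$$\operatorname{xc}(P_n(A))\ \ge\ (r/2)^s=2^{k\mu(\beta-1)}.\tag{4.2}$$

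By Lemma 4.3, this holds with $k=\kappa+1$ as soon as
$$n\ge28k^4\mu^22^{(\mu+2)\beta}.$$
By Lemma 4.4, it holds for $A_\kappa$ with $k=3\kappa$ under the same condition.

For fixed $k$, take $\mu=\beta$ as large as this condition permits. Then $\beta^2=(1-o(1))\log_2n$, and the right-hand side of (4.2) is $n^{k-o(1)}$. We may also take $\mu=1$ and $\beta=2$. These two choices prove the main result.

**Theorem 4.1.** *Let $A$ be any assembly structure with $N\ge2$, and let all demands equal $1$.*

(i) *For fixed $A$ and $n\to\infty$, $\operatorname{xc}(P_n(A))\ge n^{\kappa+1-o(1)}$.*

(ii) *If $n\ge1792(\kappa+1)^4$, then $\operatorname{xc}(P_n(A))\ge2^{\kappa+1}$.*

(iii) *For each fixed $\kappa\ge1$, $\operatorname{xc}(P_n(A_\kappa))\ge n^{3\kappa-o(1)}$.* $\square$

Part (iii) shows that the coefficient 3 in Theorem 3.1 cannot be lowered. A two-level structure has $N=\kappa+2$, and hence a description of size $O(Nn^{\kappa+3})$. So the coefficient 1 in part (i) cannot be raised.

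**Corollary.** *A class of assembly structures has complete linear descriptions of size polynomial in $N$ and $n$, for all positive demands, if and only if $\kappa$ is bounded on the class.* $\square$

For running times we use two standard hypotheses (Impagliazzo and Paturi, 2001). The Exponential Time Hypothesis (ETH) says that, for some $\eta>0$, 3-SAT with $q$ variables cannot be solved in time $O(2^{\eta q})$. Its strong form (SETH) says that for every $\eta<1$ this is true of satisfiability with some fixed clause length.

**Theorem 4.2.** *Consider the assembly problem with time-dependent costs.*

(i) *It is strongly NP-hard for structures consisting of two serial lines that feed the end product.*

(ii) *Under SETH, no fixed structure with $\kappa\ge1$ admits an $O(n^{\kappa+1-\epsilon})$ algorithm for any $\epsilon>0$.*

(iii) *Under ETH, it is polynomially solvable on a class of structures if and only if $\kappa$ is bounded on the class.*

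*The hardness statements hold for unit demands, zero holding costs, and nonnegative integer production and set-up costs of size $O(n^2)$.*

**Proof.** Take a formula with $q$ variables and $M$ clauses. Put $k=\kappa+1$ and $b=\lceil q/k\rceil$, adding dummy variables if necessary. Apply Lemmas 4.2 and 4.3 with $n=28Mk^22^b$.

The face $F$ is defined by equality in certain inequalities (2.3) and $y_{it}\ge0$. Take as objective the sum of their left-hand sides plus $\sum_j\varphi_j$. Its minimum equals the sum of their right-hand sides if and only if the formula is satisfiable. Its coefficients are nonnegative integers of size $O(n^2)$, and prefix sums compute them in $O(Nn)$ operations.

Two lines of $q-1$ components each give $k=q$ and $b=1$. The reduction is then polynomial, which proves (i).

For (ii) we may assume $\epsilon<1$. Such an algorithm would decide satisfiability in time $2^{(1-\epsilon/k)q}$ times a polynomial in $M$ and $q$.

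For (iii), suppose a class with unbounded $\kappa$ has a polynomial algorithm. Then 3-SAT can be solved in time $2^{Cq/k}$ times a polynomial, for one constant $C$ and arbitrarily large fixed $k$. This contradicts ETH. The converse is Theorem 3.1. $\square$

## 5. Construction of hard instances with constant data

The costs in Section 4 vary over time. We now show that the two-level problem is hard even if no datum does.

Let the demand be 1 per period and let the unit production costs be zero. Component $v$ has set-up cost $K_v$ and holding cost $h_v$. The end product has set-up cost $K$ and holding cost $\sum_vh_v$. The total holding cost is then $\sum_{v,t}h_v(X_{vt}-t)$.

Production of a component can be postponed to the next production period of the end product at no extra cost. For a given set $R_v$ of production periods, the plan $R_v$ has the least stock. Any such plans become feasible if the end product follows the plan $\bigcup_vR_v$. So the problem is to minimize

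$$K\,\Big|\bigcup_vR_v\Big|+\sum_v\ \sum_{\text{gaps }G\text{ of }R_v}\Big(K_v+\tfrac12h_vG(G-1)\Big).\tag{5.1}$$

A *gap* is the half-open interval from one order to the next, or to the end of the horizon. We use the same letter for a gap and its length.

Problem (5.1) is also the joint replenishment problem with unit demand rates and joint cost $K$. In continuous time the order times are real, and $G^2$ replaces $G(G-1)$.

We reduce from the multiway cut problem. Let $H$ be a simple graph with $\nu$ vertices, maximum degree at most 3, and terminals $z_1,z_2,\dots$. Let $\gamma$ be the largest number of edges in a subgraph in which no two terminals are connected. Computing $\gamma$ is NP-hard (Johnson et al., 2024, Theorem 1.1). We may assume that $\nu$ is large. Below, $o(1)$ refers to $\nu\to\infty$, uniformly in all other data.

As in Cohen-Hillel and Yedidsion (2018), cycle lengths will be products of primes. To control arbitrary policies, we let the terminals run at slightly different speeds, so that two of them can be synchronized only briefly.

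Divide $[\nu^5,2\nu^5]$ into $\nu^2$ equal intervals. By the prime number theorem, one of them contains at least $3\nu$ primes. If $p$ is its left end, these primes lie in $[p,(1+\nu^{-2})p]$.

Give each edge its own prime, and give each vertex $v$ another $3-\deg v$ primes of its own. Let $a_v$ be the product of the three primes at $v$. For adjacent $u$ and $v$,
$$p^5\le\operatorname{lcm}(a_u,a_v)\le(1+O(\nu^{-2}))p^5.$$
For two nonadjacent vertices, and for any three vertices, the least common multiple is at least $p^6$.

Put $\delta=p^{-19}$. We measure time from 0, in *units* of $1/\delta$ periods. Each vertex $v$ becomes a component with target cycle $L_v$ and weight $\omega_v$, where
$$(L_v,\omega_v)=\begin{cases}\big((1+k\delta)a_v,\ p^{17}\big)&\text{if }v=z_k,\\ \big(a_v,\ p^{-9}\big)&\text{if }v\text{ is not a terminal.}\end{cases}$$
Take $K=1$, $K_v=\omega_v(L_v/\delta)^2$ and $h_v=2\omega_v$. After multiplication by $p^9$, all costs are integers bounded by a polynomial in $\nu$.

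Let the horizon be $T$ units, and complete the square in (5.1). In both discrete and continuous time, the cost is a known multiple of $T$ plus
$$\Phi=\Big|\bigcup_vR_v\Big|+\sum_v\ \sum_{\text{gaps }g\text{ of }R_v}\omega_v\Big(\frac{g-L_v}{\delta}\Big)^2 ,$$
where $g$ is measured in units. We call the terms of the double sum *penalties*. Put $\rho=\sum_v1/a_v$.

**Lemma 5.1.** *There is a policy, ordering each item at equal intervals of a whole number of periods, such that for all $T\ge p^{68}$,*
$$\Phi/T\le\rho-(\gamma-o(1))p^{-5}.$$

**Proof.** Take a spanning subgraph attaining $\gamma$. Let $k(v)$ be the index of the terminal connected to $v$ in it, or 0 if there is none. Order $v$ at all multiples of $(1+k(v)\delta)a_v$.

Within each set of vertices with equal $k(v)$, bound the number of order times by the first three terms of inclusion-exclusion. Over all these sets, the single terms add up to at most $\rho T+\nu$. Each of the $\gamma$ edges subtracts at least $(1-O(\nu^{-2}))Tp^{-5}$. The triples add $O(\nu^3Tp^{-6})$.

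Except in their last gaps, terminals pay no penalty, and each other vertex pays at most $p^{-9}\nu^2a_v^2$ per gap. These penalties total $O(\nu^3Tp^{-6})$. The last gaps pay $O(\nu p^{61})$ together.

Since $\gamma\le3\nu/2$, $p\ge\nu^5$ and $T\ge p^{68}$, all error terms are $o(Tp^{-5})$. $\square$

**Lemma 5.2.** *For $T\ge p^{68}$ and arbitrary finite sets $R_v\subset[0,T)$ containing $0$,*
$$\Phi/T\ge\rho-(\gamma+o(1))p^{-5}.$$

**Proof.** Cut the horizon into *blocks* of length $B=p^{17}$. An incomplete last block can be ignored, since $B=o(Tp^{-5})$. Call a gap *bad* if its penalty is at least $B$. Call a block bad if it meets a bad gap.

A gap of length at most $B$ meets at most two blocks. A gap of length $g>B$ meets at most $3g/B$ blocks and has penalty at least $3g$. So the penalties pay at least $B/2\ge\rho B$ for each bad block. It remains to show that every other block contains at least $B(\rho-(\gamma+o(1))p^{-5})$ distinct order times.

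Fix such a block. Every gap $g$ of an item $v$ that meets it satisfies

$$|g-a_v|\le p^{-6},\qquad\text{and}\qquad|g-(1+k\delta)a_v|\le\delta\quad\text{if }v=z_k.\tag{5.2}$$

Item $v$ thus has at least $B/a_v-Bp^{-12}-1$ orders in the block. These numbers add up to $\rho B-o(p^{12})$. Since $Bp^{-5}=p^{12}$, it suffices to prove that, within the block,

$$\sum_{\{u,v\}}|R_u\cap R_v|\le(\gamma+o(1))p^{12}.\tag{5.3}$$

Divide the block into $p^{11}$ *windows* of length $p^6$. A window contains at most $2p^3$ gaps of an item. By (5.2), two orders of $v$ in a window differ by a positive multiple of $a_v$, up to an error of at most $2p^{-3}$.

For two common orders of $u$ and $v$, the two multiples are integers less than 1 apart, so they are equal. The orders are therefore at least $\operatorname{lcm}(a_u,a_v)-2p^{-3}$ apart. Hence $u$ and $v$ share at most $p+2$ orders in a window if they are adjacent, and at most 2 otherwise.

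Call an edge *active* in a window if its ends share an order there. Call the window *joining* if its active edges connect two terminals. A non-joining window has at most $\gamma$ active edges, and contributes at most
$$\gamma(p+2)+\nu^2=(\gamma+o(1))p$$
to (5.3). A joining window contributes $O(\nu p)$.

We now count the joining windows. Suppose active edges connect $z_k$ and $z_{k'}$ in a window, where $k\ne k'$. Following the connecting path, we see that any order of $z_k$ and any order of $z_{k'}$ in this window differ by an integer, up to an error of at most $2\nu p^{-3}$.

Suppose this happens in two windows of the block whose left ends are $D$ apart. Choose an order of $z_k$ in each, and let there be $j$ gaps between them. By (5.2), their distance is $ja_{z_k}(1+k\delta)$, up to an error of at most $j\delta$. Since $\nu\delta B\le1$, we have $ja_{z_k}=D+O(p^6)$ and $j=O(Dp^{-3})$. Modulo 1, the distance is therefore
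$$\delta\big(kD+O(\nu p^6+Dp^{-3})\big).$$

Subtract the corresponding expression for $z_{k'}$. It follows that
$$\delta\big((k-k')D+O(\nu p^6+Dp^{-3})\big)$$
is within $4\nu p^{-3}$ of an integer. Its absolute value is $O(\nu p^{-2})$, so this integer is 0. As $|k-k'|\ge1$, we obtain $D=O(\nu p^{16})$.

Each pair of terminals is thus connected in $O(\nu p^{10})$ windows of the block. All joining windows together contribute $O(\nu^4p^{11})=o(p^{12})$. This proves (5.3). $\square$

Take $T=p^{68}$, so that $n=p^{87}$ is polynomial in $\nu$. If $\Phi^*$ is the minimum of $\Phi$, the two lemmas show that $\gamma$ is the integer nearest to $p^5(\rho-\Phi^*/T)$.

The same bounds hold for the long-run average cost. The policy of Lemma 5.1 continues indefinitely. Conversely, the cost that any policy incurs during $[0,T)$ is at least the finite-horizon cost of its order times, so Lemma 5.2 applies for all large $T$. We obtain the following result.

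**Theorem 5.1.** *Let the number of items be part of the input. Computing the optimal cost is strongly NP-hard for:*

(i) *the two-level assembly problem with unit demands and costs that are constant over time, even if $n$ is written in unary;*

(ii) *the joint replenishment problem with constant demand rates and costs, optimized over all policies, in discrete or continuous time, for a finite horizon or for the long-run average cost.* $\square$

## 6. Concluding remarks

Complete linear descriptions of polynomial size exist for serial systems with a bounded number of additional items, and for no other class of assembly structures. Where they exist, a dual algorithm proves their completeness. Where they do not, the obstruction lies on a face defined by single-item $(S,m)$-inequalities and nonnegativity constraints alone.

Two questions remain. The exponent of a given structure lies between $\kappa+1$ and $\min\{3\kappa+4,N+1\}$, and we have not determined its exact value. We also do not know whether the running-time classification of Theorem 4.2 remains true for stationary costs. Theorem 5.1 gives hardness for two levels, but it does not cover two long serial lines.

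## References

Afentakis, P., Gavish, B., and Karmarkar, U. (1984), "Computationally efficient optimal solutions to the lot-sizing problem in multistage assembly systems", *Management Science* 30, 222–239.

Arkin, E., Joneja, D., and Roundy, R. (1989), "Computational complexity of uncapacitated multi-echelon production planning problems", *Operations Research Letters* 8, 61–66.

Barany, I., Van Roy, T.J., and Wolsey, L.A. (1984), "Uncapacitated lot-sizing: The convex hull of solutions", *Mathematical Programming Study* 22, 32–43.

Cohen-Hillel, T., and Yedidsion, L. (2018), "The periodic joint replenishment problem is strongly NP-hard", *Mathematics of Operations Research* 43, 1269–1289.

Crowston, W.B., and Wagner, M.H. (1973), "Dynamic lot size models for multi-stage assembly systems", *Management Science* 20, 14–21.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., and de Wolf, R. (2015), "Exponential lower bounds for polytopes in combinatorial optimization", *Journal of the ACM* 62, Article 17.

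Hoesel, S. van, Wagelmans, A., and Kolen, A. (1991), "A dual algorithm for the economic lot-sizing problem", *European Journal of Operational Research* 52, 315–325.

Hoesel, S. van, Wagelmans, A., and Wolsey, L.A. (1994), "Polyhedral characterization of the economic lot-sizing problem with start-up costs", *SIAM Journal on Discrete Mathematics* 7, 141–151.

Impagliazzo, R., and Paturi, R. (2001), "On the complexity of k-SAT", *Journal of Computer and System Sciences* 62, 367–375.

Johnson, M., Martin, B., Pandey, S., Paulusma, D., Smith, S., and van Leeuwen, E.J. (2024), "Edge Multiway Cut and Node Multiway Cut are hard for planar subcubic graphs", *Proceedings of SWAT 2024*; arXiv:2211.12203.

Kaibel, V., and Weltge, S. (2015), "A short proof that the extension complexity of the correlation polytope grows exponentially", *Discrete & Computational Geometry* 53, 397–401.

Kornhauser, D., Miller, G., and Spirakis, P. (1984), "Coordinating pebble motion on graphs, the diameter of permutation groups, and applications", *Proceedings of FOCS 1984*, 241–250.

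Küçükyavuz, S., and Pochet, Y. (2009), "Uncapacitated lot sizing with backlogging: The convex hull", *Mathematical Programming* 118, 151–175.

Lee, J.R., Raghavendra, P., and Steurer, D. (2015), "Lower bounds on the size of semidefinite programming relaxations", *Proceedings of STOC 2015*, 567–576.

Levi, R., and Yedidsion, L. (2013), "NP-hardness proof for the assembly problem with stationary setup and additive holding costs", *Operations Research Letters* 41, 134–137.

Martin, R.K., Rardin, R.L., and Campbell, B.A. (1990), "Polyhedral characterization of discrete dynamic programming", *Operations Research* 38, 127–138.

Tuisov, A., and Yedidsion, L. (2020), "The continuous joint replenishment problem is strongly NP-hard", arXiv:2006.05310.

Wagner, H.M., and Whitin, T.M. (1958), "Dynamic version of the economic lot size model", *Management Science* 5, 89–96.

Yannakakis, M. (1991), "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* 43, 441–466.

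Zangwill, W.I. (1969), "A backlogging model and a multi-echelon model of a dynamic economic lot size production system – A network approach", *Management Science* 15, 506–527.
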